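\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\bL}{\mathbf L}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{apptheorem}{Theorem}[section]
\newtheorem{applemma}[apptheorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of convergence for the SAGA algorithm\\ with decreasing step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bercu, Fredes and Gbaguidi showed that the $\lambda$-SAGA algorithm with decreasing step converges almost surely, without convexity or Lipschitz gradients. We give a shorter proof of this theorem, under the same hypotheses, in which the evolution of the stored gradients plays no role. It uses the running maximum of the error, the inequality $1+\log t\leqslant t$ and the convergence of nonnegative supermartingales. We then derive their central limit theorem from the one for independent variables. Finally, the running maximum yields their $\bL^{2p}$ rates for every real $p\geqslant1$, with no induction on $p$ and for a wider range of steps.
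\end{abstract}

\section{Introduction}

We consider the finite-sum problem
\begin{equation}\tag{$\mathcal P$}
\min_{x\in\R^d} f(x),\qquad f(x)=\frac1N\sum_{k=1}^N f_k(x),
\end{equation}
where $f_1,\dots,f_N$ are differentiable. When $N$ is large, the Stochastic Gradient Descent (SGD) algorithm of \citet{RM} avoids computing $\nabla f$ by drawing a uniform index $U_{n+1}$ and setting
\begin{equation}\tag{SGD}
X_{n+1}=X_n-\gamma_n\nabla f_{U_{n+1}}(X_n).
\end{equation}
Throughout the paper, the steps $\gamma_n$ are positive, deterministic and such that
\begin{equation}\label{steps}
\sum_{n=1}^\infty\gamma_n=+\infty\qquad\text{and}\qquad\sum_{n=1}^\infty\gamma_n^2<+\infty.
\end{equation}
The SAGA algorithm of \citet{DBL} keeps a table of previously computed gradients and uses it as a control variate. \citet{BFG} put a weight $\lambda\in[0,1]$ on this control variate. Their main theorem is the almost sure convergence of the resulting $\lambda$-SAGA algorithm. They complement it with a central limit theorem and with moment bounds.

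The table is what makes SAGA harder to analyze than SGD, because the size of a step is no longer controlled by the current iterate. The usual remedy is to measure the error of the table, compute how it evolves, and balance it against the error of the iterate. We use only the fact that every stored gradient was evaluated at a point that the algorithm has visited.

\medskip
\noindent\textbf{Our contributions.}

\smallskip
\noindent We address three questions.
\begin{enumerate}[label=(\alph*)]
\item Can almost sure convergence be proved without studying how the table evolves?
\item Can asymptotic normality be obtained without a limit theorem for stochastic algorithms?
\item Can all the moment bounds be obtained from a single argument?
\end{enumerate}
The answer is yes in each case. Our principal contribution is the answer to (a), a half-page proof of Theorem 1 of \citet{BFG} at full strength. For each of (b) and (c), we state one hypothesis that the original proof uses tacitly, and we show that it cannot be dropped.

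\medskip
\noindent\textbf{Organization of the paper.}

\smallskip
\noindent Section \ref{sec:related} reviews earlier proofs and the origin of our tools. Section \ref{sec:algo} recalls the algorithm and its assumptions. Section \ref{sec:main} states the three results and contains the whole proof of almost sure convergence. The other two proofs are in the appendices.

\section{Related work}\label{sec:related}

Supermartingale proofs of convergence are classical in stochastic approximation, the standard reference being \citet{RS}. For SAGA with constant step and convex smooth components, \citet{DBL} obtained a linear rate under strong convexity, from a Lyapunov function that includes the table. \citet{PLS} proved almost sure convergence without strong convexity. Two short analyses have appeared recently. \citet{FL} prove linear convergence by following the mean squared error of the table. \citet{ZHM} bound the age of its entries with high probability, and then use a Lyapunov function on a window of past directions. These works assume Lipschitz gradients and do not cover the setting of Section \ref{sec:algo}.

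In that setting, the only earlier proof we know is the one of \citet{BFG}. It splits the second moment of the search direction into three terms, one of which is controlled by the table error
\[
A_n=\frac1N\sum_{k=1}^N\|g_{n,k}-\nabla f_k(x^*)\|^2,
\]
in the notation of Section \ref{sec:algo}. It then derives a recursion for $A_n$ from the rule that refreshes the table. Using the monotonicity of the steps, it applies the Robbins--Siegmund theorem to $\|X_n-x^*\|^2+3N\gamma_{n-1}^2A_n$, and the two terms of this sum must finally be separated. Our proof needs neither the splitting, nor $A_n$ and its recursion, nor monotone steps. It shares with theirs the expansion of the squared error and the standard closing argument on an annulus.

Two older ideas underlie our approach. \citet{Tsi} allowed the noise variance to be bounded by the running maximum of the squared iterates, and proved boundedness by rescaling, for asynchronous algorithms governed by a weighted maximum norm. Expressions of the form $\Phi(M)-(M-V)\Phi'(M)$, where $M$ is the running maximum of a process $V$, go back to \citet{AY}. Their discrete pathwise versions were used by \citet{ABPST} to prove Doob's inequalities. Our Lyapunov function is the case $\Phi=1+\log$. We have not seen it applied to stochastic gradient methods with memory.

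For the central limit theorem, \citet{BFG} check the hypotheses of a general result of \citet{Zhang}. We argue directly, by the classical method of linearization and localization \citep{Sacks,Fabian,Pelletier}, and claim no novelty for that method. Higher moments of stochastic algorithms are often bounded by induction on the exponent \citep{GB,BFG}. A second function of Az\'ema--Yor type allows us to avoid this induction.

\section{The $\lambda$-SAGA algorithm}\label{sec:algo}

Let $X_0$ and $X_1$ be square integrable random vectors in $\R^d$. Let $U_2,U_3,\dots$ be independent and uniform on $\{1,\dots,N\}$, and independent of $(X_0,X_1)$. For $\lambda\in[0,1]$ and $n\geqslant1$, the algorithm reads
\begin{equation}\tag{$\lambda$-SAGA}
\begin{aligned}
X_{n+1}&=X_n-\gamma_nD_{n+1},\\
D_{n+1}&=\nabla f_{U_{n+1}}(X_n)-\lambda\Big(g_{n,U_{n+1}}-\frac1N\sum_{k=1}^Ng_{n,k}\Big).
\end{aligned}
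\end{equation}
The table starts from $g_{1,k}=\nabla f_k(X_0)$ and evolves according to
\begin{equation}\label{table}
g_{n+1,k}=\begin{cases}\nabla f_k(X_n)&\text{if }U_{n+1}=k,\\ g_{n,k}&\text{otherwise.}\end{cases}
\end{equation}
The values $\lambda=0$ and $\lambda=1$ give SGD and SAGA.

Put $\F_n=\sigma(X_0,X_1,U_2,\dots,U_n)$. Every conditional expectation given $\F_n$ that we use is an average over the $N$ values of $U_{n+1}$, so computing it requires no integrability. In particular,
\begin{equation}\label{unbiased}
\E[D_{n+1}|\F_n]=\nabla f(X_n).
\end{equation}
The following assumptions are those of \citet{BFG}, with the same numbering.

\begin{assumption}\label{A1}
The function $f$ is of class $C^1$ and its gradient vanishes at exactly one point $x^*$.
\end{assumption}

\begin{assumption}\label{A2}
The function $F(x)=\langle x-x^*,\nabla f(x)\rangle$ is positive at every $x\neq x^*$.
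\end{assumption}

\begin{assumption}\label{A3}
For some $L>0$ and every $x\in\R^d$,
\[
\frac1N\sum_{k=1}^N\|\nabla f_k(x)-\nabla f_k(x^*)\|^2\leqslant L\|x-x^*\|^2.
\]
\end{assumption}

\section{Main results}\label{sec:main}

We treat in turn almost sure convergence, asymptotic normality and rates in $\bL^{2p}$.

\subsection{Almost sure convergence}

\begin{theorem}[\citealp{BFG}, Theorem 1]\label{th:as}
Let $\lambda\in[0,1]$ and let the steps satisfy \eqref{steps}. Under Assumptions \ref{A1}, \ref{A2} and \ref{A3}, the $\lambda$-SAGA iterates satisfy
\[
\lim_{n\to+\infty}X_n=x^*\qquad\text{and}\qquad\lim_{n\to+\infty}f(X_n)=f(x^*)\qquad\text{a.s.}
\]
\end{theorem}

\begin{proof}
Set
\[
V_n=\|X_n-x^*\|^2,\qquad M_n=\max(1,V_0,\dots,V_n),\qquad W_n=\log M_n+\frac{V_n}{M_n}.
\]
Assumption \ref{A3} gives $\|\nabla f_k(x)\|\leqslant\|\nabla f_k(x^*)\|+\sqrt{NL}\,\|x-x^*\|$. Every gradient appearing in $D_{n+1}$ is evaluated at one of $X_0,\dots,X_n$, so
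\begin{equation}\label{size}
\|D_{n+1}\|\leqslant B\sqrt{M_n},\qquad\text{where } B=3\Big(\max_k\|\nabla f_k(x^*)\|+\sqrt{NL}\Big).
\end{equation}
Expanding the square and using \eqref{unbiased}, we get
\begin{equation}\label{square}
\E[V_{n+1}|\F_n]\leqslant V_n-2\gamma_nF(X_n)+B^2\gamma_n^2M_n.
\end{equation}
The key observation is that
\begin{equation}\label{key}
W_{n+1}\leqslant\log M_n+\frac{V_{n+1}}{M_n}.
\end{equation}
Indeed, if $V_{n+1}\leqslant M_n$, this is an equality. Otherwise $M_{n+1}=V_{n+1}$, and it reads $1+\log t\leqslant t$ with $t=V_{n+1}/M_n$. By \eqref{square} and \eqref{key},
\[
\E[W_{n+1}|\F_n]\leqslant W_n-2\gamma_n\frac{F(X_n)}{M_n}+B^2\gamma_n^2.
\]
Hence
\[
W_n+2\sum_{j=1}^{n-1}\gamma_j\frac{F(X_j)}{M_j}+B^2\sum_{j=n}^\infty\gamma_j^2
\]
is a supermartingale made of three nonnegative terms, and it has a finite limit almost surely.

Fix an outcome for which this holds. The second term is nondecreasing and bounded, and the third tends to zero, so $W_n$ converges. Since $\log M_n\leqslant W_n$, the nondecreasing sequence $(M_n)$ has a finite limit. Therefore $V_n=M_n(W_n-\log M_n)$ has a finite limit $V$, and $\sum\gamma_nF(X_n)<+\infty$. If $V>0$, then $X_n$ eventually stays in the compact annulus $\{V/2\leqslant\|x-x^*\|^2\leqslant2V\}$, on which $F$ has a positive minimum by Assumptions \ref{A1} and \ref{A2}. This contradicts $\sum\gamma_n=+\infty$. Thus $X_n\to x^*$, and $f(X_n)\to f(x^*)$ by continuity.
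\end{proof}

\begin{remark}\label{rem:general}
Assumption \ref{A3} was used only through the linear growth of the gradients, and the rule \eqref{table} only through \eqref{size}. The proof is therefore unchanged if $g_{n,k}=\nabla f_k(\phi_{n,k})$ for arbitrary $\F_n$-measurable points $\phi_{n,k}$ in the convex hull of $X_0,\dots,X_n$. The entries of the table may be refreshed all at once, at adaptively chosen times, with unbounded delays, or never.
\end{remark}

\subsection{Asymptotic normality}

The fluctuations around $x^*$ depend on the curvature of $f$ at that point.

\begin{assumption}\label{A4}
The function $f$ is twice differentiable, $x^*$ is the only zero of $\nabla f$, and the smallest eigenvalue $\rho$ of $H=\nabla^2f(x^*)$ exceeds $1/2$.
\end{assumption}

\begin{theorem}[\citealp{BFG}, Theorem 2]\label{th:clt}
Let $\lambda\in[0,1]$ and $\gamma_n=1/n$. Suppose that Assumption \ref{A4} holds, that each $\nabla f_k$ is continuous at $x^*$, and that $X_n\to x^*$ almost surely. Then
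\[
\sqrt n\,(X_n-x^*)\ \xrightarrow[n\to+\infty]{\mathcal L}\ \mathcal N_d(0,\Sigma),
\]
where
\[
\Sigma=(1-\lambda)^2\int_0^\infty e^{-(H-I/2)u}\,\Gamma\,e^{-(H-I/2)u}\,du,
\qquad
\Gamma=\frac1N\sum_{k=1}^N\nabla f_k(x^*)\nabla f_k(x^*)^T.
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:clt}.
\end{proof}

\begin{remark}
Under Assumptions \ref{A2}, \ref{A3} and \ref{A4}, both the continuity and the almost sure convergence are automatic. Continuity of the $\nabla f_k$ at $x^*$ is not listed in the original statement, but the original proof uses it to identify the limiting covariance. Appendix \ref{app:hyp} shows that the conclusion can fail without it.
\end{remark}

\subsection{Non-asymptotic convergence rates}

We now take
\begin{equation}\label{power}
\gamma_n=\frac c{n^\alpha},\qquad c>0,\quad\frac12<\alpha\leqslant1,
\end{equation}
and we replace Assumption \ref{A2} by the restricted secant inequality.

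\begin{assumption}\label{A5}
For some $\mu>0$ and every $x\in\R^d$, one has $F(x)\geqslant\mu\|x-x^*\|^2$.
\end{assumption}

\begin{theorem}\label{th:lp}
Let $\lambda\in[0,1]$, let $p\geqslant1$ be real, and let $X_0,X_1\in\bL^{2p}$. Suppose that Assumptions \ref{A1}, \ref{A3} and \ref{A5} hold and that the steps are given by \eqref{power}, with $2c\mu>1$ if $\alpha=1$. Then, for some constant $K_p$ and every $n\geqslant1$,
\begin{equation}\label{rate}
\E\big[\|X_n-x^*\|^{2p}\big]\leqslant\frac{K_p}{n^{p\alpha}}.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix \ref{app:lp}.
\end{proof}

\begin{remark}
The case $p=1$ is Theorem 3 of \citet{BFG}, without the restriction $2c\mu\leqslant2^\alpha$. Integer values of $p$ give their Theorem 4, whose Assumption 6 is the analogue of Assumption \ref{A3} with exponent $2p$ and implies it by Jensen's inequality. We do not need their conditions $pc\mu\leqslant2^\alpha$ and, for $\alpha=1$, $c\mu>1$. These two conditions are incompatible when $\alpha=1$ and $p\geqslant2$.

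Their Theorem 4 asks for a moment of order $2p$ from $X_1$ only. When $\lambda>0$, a condition on $X_0$ is also required. Appendix \ref{app:hyp} gives the necessary and sufficient one, and shows that our proof works under it.
\end{remark}

\section{Conclusion}

With square summable steps, the almost sure convergence and the moment bounds of the $\lambda$-SAGA algorithm follow from two properties of the search direction. It is unbiased, and its squared norm is at most a constant times the running maximum $M_n$. No other information on the table is needed. The price is that the bound \eqref{size} ignores variance reduction. It does not give a sharp dependence of $K_p$ on $N$ or $\lambda$, and it does not yield the linear rates known for constant steps.

\appendix

\section{Some useful existing results}\label{app:tools}

The proofs of Theorems \ref{th:as}, \ref{th:clt} and \ref{th:lp} quote only two limit theorems. Both can be found in \citet{Durrett}, the second being the Lindeberg--Feller theorem combined with the Cram\'er--Wold device.

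\begin{apptheorem}
A nonnegative supermartingale converges almost surely to a finite limit.
\end{apptheorem}

\begin{apptheorem}\label{lindeberg}
For each $n$, let $S_n$ be a finite sum of independent centered random vectors in $\R^d$, each of norm at most $\epsilon_n$, where $(\epsilon_n)$ is deterministic and tends to zero. If the covariance matrix of $S_n$ tends to $\Sigma$, then $S_n$ converges in law to $\mathcal N_d(0,\Sigma)$.
\end{apptheorem}

Theorems \ref{th:clt} and \ref{th:lp} also use a lemma of \citet{Chung}, whose proof we include.

\begin{applemma}\label{chung}
Let $(\gamma_n)$ be given by \eqref{power} and let $p>0$. Put $\kappa=p/c$ if $\alpha=1$, and $\kappa=0$ otherwise. Let $a>\kappa$ and $b\geqslant0$. If nonnegative real numbers $u_n$ satisfy
\[
u_{n+1}\leqslant(1-a\gamma_n)u_n+b\gamma_n^{p+1}
\]
for all large $n$, then $\limsup u_n/\gamma_n^p\leqslant b/(a-\kappa)$.
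\end{applemma}

\begin{proof}
Let $v_n=u_n/\gamma_n^p$, $0<a'<a-\kappa$ and $b'>b$. Since $(\gamma_n/\gamma_{n+1})^p=1+(\kappa+o(1))\gamma_n$, we have $v_{n+1}\leqslant(1-a'\gamma_n)v_n+b'\gamma_n$ for large $n$. The positive part $w_n$ of $v_n-b'/a'$ then satisfies $w_{n+1}\leqslant(1-a'\gamma_n)w_n$ for large $n$, and it tends to zero because $\sum\gamma_n=+\infty$. It remains to let $a'\to a-\kappa$ and $b'\to b$.
\end{proof}

\section{Proof of Theorem \ref{th:clt}}\label{app:clt}

\begin{proof}
We may assume that $x^*=0$. Fix $a\in(1,2\rho)$ and an integer $n_0>\|H\|$. Since $H$ is symmetric, $\|I-H/n\|=1-\rho/n$ for $n\geqslant n_0$.

\medskip
\noindent\emph{Step 1: extraction of an independent noise.} Define
\begin{align*}
\xi_{n+1}&=(1-\lambda)\nabla f_{U_{n+1}}(0),&
h_{n,k}&=\nabla f_k(X_n)-\lambda g_{n,k}-(1-\lambda)\nabla f_k(0),\\
r_n&=\nabla f(X_n)-HX_n,&
\eta_{n+1}&=h_{n,U_{n+1}}-\frac1N\sum_{k=1}^Nh_{n,k}.
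\end{align*}
As $\nabla f(0)=0$, we have
\begin{equation}\label{decomp}
X_{n+1}=\Big(I-\frac Hn\Big)X_n-\frac1n(\xi_{n+1}+\eta_{n+1}+r_n).
\end{equation}
The vectors $\xi_n$ are independent, identically distributed, bounded and centered, with covariance matrix $(1-\lambda)^2\Gamma$. Moreover,
\[
\E[\eta_{n+1}|\F_n]=0\qquad\text{and}\qquad
\E[\|\eta_{n+1}\|^2|\F_n]\leqslant\delta_n:=\max_k\|h_{n,k}\|^2.
\]
Almost surely, $X_n\to0$ and every index is drawn infinitely often, so that $g_{n,k}\to\nabla f_k(0)$ by continuity. Hence $\delta_n\to0$ almost surely. Since $\nabla f$ is differentiable at $0$, we also have $\|r_n\|=o(\|X_n\|)$ almost surely.

\medskip
\noindent\emph{Step 2: the linear recursion.} Let $Y_1=0$ and $Y_{n+1}=(I-H/n)Y_n-\xi_{n+1}/n$, so that
\begin{equation}\label{linear}
\sqrt n\,Y_n=-\sum_{j=1}^{n-1}\frac{\sqrt n}j\prod_{i=j+1}^{n-1}\Big(I-\frac Hi\Big)\xi_{j+1}.
\end{equation}
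The product has norm $O((j/n)^\rho)$, uniformly in $j<n$. The summands are therefore uniformly $O(n^{1/2-\min(\rho,1)})$, which tends to zero. The covariance matrix $Q_n$ of $Y_n$ satisfies
\[
Q_{n+1}=\Big(I-\frac Hn\Big)Q_n\Big(I-\frac Hn\Big)+\frac{(1-\lambda)^2}{n^2}\Gamma.
\]
Integrating the derivative of the integrand that defines $\Sigma$ gives $H\Sigma+\Sigma H-\Sigma=(1-\lambda)^2\Gamma$. Hence $\Sigma/n$ satisfies the same recursion as $Q_n$, up to an error $O(n^{-3})$. The numbers $e_n=\|Q_n-\Sigma/n\|$ thus obey
\[
e_{n+1}\leqslant(1-\rho/n)^2e_n+O(n^{-3}).
\]
Lemma \ref{chung} applies with $c=\alpha=p=1$ and every $b>0$, so $nQ_n\to\Sigma$. In particular, $\E[\|Y_n\|^2]\leqslant K/n$ for some constant $K$. By Theorem \ref{lindeberg} and \eqref{linear}, $\sqrt n\,Y_n$ converges in law to $\mathcal N_d(0,\Sigma)$.

\medskip
\noindent\emph{Step 3: the remainder.} Let $\Delta_n=X_n-Y_n$. It suffices to prove that $\sqrt n\,\Delta_n\to0$ in probability. By \eqref{decomp},
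\[
\Delta_{n+1}=\Big(I-\frac Hn\Big)\Delta_n-\frac{r_n}n-\frac{\eta_{n+1}}n.
\]
Take $\varepsilon\in(0,1)$ with $2\rho-3\varepsilon>a$. For $n\geqslant m\geqslant n_0$, consider the events
\[
\Omega_{m,n}=\{\|\Delta_m\|\leqslant m\}\cap\bigcap_{j=m}^n\big\{\|r_j\|\leqslant\varepsilon\|X_j\|,\ \delta_j\leqslant\varepsilon\big\}\in\F_n.
\]
As $n$ grows, they decrease to an event $\Omega_m$. By Step 1, and because $\Delta_m\to0$ in probability, $\Prob(\Omega_m)\to1$. On $\Omega_{m,n}$ we have $\|r_n\|\leqslant\varepsilon\|\Delta_n\|+\varepsilon\|Y_n\|$, whence
\begin{align*}
\E[\|\Delta_{n+1}\|^2|\F_n]
&\leqslant\Big(\Big(1-\frac{\rho-\varepsilon}n\Big)\|\Delta_n\|+\frac\varepsilon n\|Y_n\|\Big)^2+\frac\varepsilon{n^2}\\
&\leqslant\Big(1+\frac\varepsilon n\Big)\Big(1-\frac{\rho-\varepsilon}n\Big)^2\|\Delta_n\|^2+\frac{2\varepsilon}n\|Y_n\|^2+\frac\varepsilon{n^2}.
\end{align*}
The second line uses $(x+ty)^2\leqslant(1+t)(x^2+ty^2)$ with $t=\varepsilon/n$.

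Fix $m$ and put $u_n=\E[\|\Delta_n\|^2\mathbf 1_{\Omega_{m,n}}]$. Since $u_m\leqslant m^2$, the last inequality shows that every $u_n$ is finite. The coefficient of $\|\Delta_n\|^2$ is $1-(2\rho-3\varepsilon)/n+O(n^{-2})$, so for large $n$,
\[
u_{n+1}\leqslant\Big(1-\frac an\Big)u_n+\frac{(2K+1)\varepsilon}{n^2}.
\]
Lemma \ref{chung} and Markov's inequality give, for every $s>0$,
\[
\limsup_{n\to+\infty}\Prob\big(\sqrt n\,\|\Delta_n\|>s\big)\leqslant1-\Prob(\Omega_m)+\frac{(2K+1)\varepsilon}{(a-1)s^2}.
\]
We conclude by letting $m\to+\infty$ and then $\varepsilon\to0$.
\end{proof}

\section{Proof of Theorem \ref{th:lp}}\label{app:lp}

\begin{proof}
We keep the notation $V_n$ and $M_n$. For real $q\geqslant1$, the function $x\mapsto\|x\|^{2q}$ is of class $C^2$, and its Hessian has norm at most $2q(2q-1)\|x\|^{2q-2}$, with the convention $0^0=1$. Taylor's formula gives
\[
\|x+y\|^{2q}\leqslant\|x\|^{2q}+2q\|x\|^{2q-2}\langle x,y\rangle+q(2q-1)(\|x\|+\|y\|)^{2q-2}\|y\|^2.
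\]
Take $x=X_n-x^*$ and $y=-\gamma_nD_{n+1}$. By \eqref{unbiased}, \eqref{size} and Assumption \ref{A5}, there is a constant $C_q$, depending only on $q$ and $B$, such that
\begin{equation}\label{taylor}
\E[V_{n+1}^q|\F_n]\leqslant(1-2q\mu\gamma_n)V_n^q+C_q\big(\gamma_n^2M_nV_n^{q-1}+\gamma_n^{2q}M_n^q\big).
\end{equation}
We use this inequality twice.

\medskip
\noindent\emph{Step 1: the running maximum is bounded in $\bL^p$.} Let $R_n=M_n^p+pV_n^{p+1}/M_n$. As in \eqref{key},
\[
R_{n+1}\leqslant M_n^p+p\,\frac{V_{n+1}^{p+1}}{M_n}.
\]
This is an equality if $V_{n+1}\leqslant M_n$. Otherwise it is the arithmetic-geometric mean inequality $(p+1)t^p\leqslant1+pt^{p+1}$ with $t=V_{n+1}/M_n$. Apply \eqref{taylor} with $q=p+1$, and recall that $V_n\leqslant M_n$ and $\gamma_n\leqslant c$. With $C=p(1+c^{2p})C_{p+1}$, we obtain
\[
\E[R_{n+1}|\F_n]\leqslant R_n+C\gamma_n^2M_n^p\leqslant(1+C\gamma_n^2)R_n.
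\]
Since $M_n^p\leqslant R_n\leqslant(p+1)M_n^p$, it follows that
\begin{equation}\label{maxmoment}
\sup_{n\geqslant1}\E[M_n^p]\leqslant(p+1)\,\E[M_1^p]\prod_{n=1}^\infty(1+C\gamma_n^2)<+\infty.
\end{equation}

\medskip
\noindent\emph{Step 2: the rate.} Let $\kappa$ be as in Lemma \ref{chung}. Our hypothesis on the steps says that $2p\mu>\kappa$, so we can choose $\varepsilon>0$ with $a=2p\mu-C_p\varepsilon>\kappa$. Distinguishing whether or not $\gamma_nM_n\leqslant\varepsilon V_n$, we see that
\[
\gamma_nM_nV_n^{p-1}\leqslant\varepsilon V_n^p+\varepsilon^{1-p}\gamma_n^pM_n^p.
\]
Insert this bound and $\gamma_n^{2p}\leqslant c^{p-1}\gamma_n^{p+1}$ in \eqref{taylor} with $q=p$, and take expectations. By \eqref{maxmoment}, all the numbers $\E[V_n^p]$ are finite and, for some constant $b$,
\[
\E[V_{n+1}^p]\leqslant(1-a\gamma_n)\E[V_n^p]+b\gamma_n^{p+1}.
\]
Lemma \ref{chung} shows that $\E[V_n^p]/\gamma_n^p$ is bounded, which is \eqref{rate}.
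\end{proof}

\section{Additional results on the hypotheses}\label{app:hyp}

This appendix justifies the two hypotheses that we made explicit. It is not used in the proofs above.

\medskip
\noindent\textbf{Continuity in Theorem \ref{th:clt}.} Take $d=1$, $N=4$, $\lambda=0$ and $\gamma_n=1/n$. Let the $f_k$ be the four functions
\[
\frac{x^2}2\pm x^2\sin\frac1x,\qquad\frac{x^2}2\pm x^2\cos\frac1x,
\]
extended by $0$ at the origin. They are differentiable and $f_k'(0)=0$. Thus $f(x)=x^2/2$, $H=1$ and $\Sigma=0$. Moreover,
\begin{equation}\label{example}
|f_k'(x)-x|\leqslant1+2|x|,\qquad\frac14\sum_{k=1}^4(f_k'(x)-x)^2=\frac12+2x^2\quad\text{for }x\neq0.
\end{equation}
Let $X_0=X_1$ be uniform on $[0,1]$. The gradients grow at most linearly, so $X_n\to0$ almost surely by Remark \ref{rem:general}. Each map $x\mapsto x-f_k'(x)/n$ is analytic and nonconstant on both open half-lines, so it has countable fibers. Hence $X_n$ has no atom, and $X_n\neq0$ almost surely. Now
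\[
nX_{n+1}=-\sum_{j=1}^n\big(f_{U_{j+1}}'(X_j)-X_j\big)
\]
is a square integrable martingale. By \eqref{example}, its predictable quadratic variation divided by $n$ tends to $1/2$ almost surely, and the conditional Lindeberg condition holds. These are the hypotheses of the martingale central limit theorem \citep[Corollary 3.1]{HH}. Thus $\sqrt n\,X_n$ converges in law to $\mathcal N(0,1/2)$, although $\Sigma=0$.

\medskip
\noindent\textbf{The initial table in Theorem \ref{th:lp}.} Take $d=1$, $N=2$, $f_1(x)=x^2$, $f_2=0$ and $X_1=0$. Then $X_2=\pm\lambda cX_0$, so \eqref{rate} fails at $n=2$ if $\lambda>0$ and $X_0\notin\bL^{2p}$.

More precisely, keep all the hypotheses of Theorem \ref{th:lp} except $X_0\in\bL^{2p}$. We claim that for $N\geqslant2$, the bound \eqref{rate} holds if and only if
\begin{equation}\label{exact}
\lambda g_{1,k}\in\bL^{2p}\qquad\text{for all }1\leqslant k\leqslant N.
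\end{equation}
For sufficiency, replace $V_0$ by $\max_k\|\lambda g_{1,k}\|^2$ in the definition of $M_n$. Then \eqref{size} holds with $B+2$ in place of $B$, and Appendix \ref{app:lp} applies word for word. This also settles the case $N=1$, where the iterates do not depend on $\lambda$ and one may take $\lambda=0$.

Conversely, \eqref{rate} and Assumption \ref{A3} imply that $D_3=(X_2-X_3)/\gamma_2$ and all the vectors $\nabla f_k(X_1)$ and $\nabla f_k(X_2)$ belong to $\bL^{2p}$. As $U_3$ is uniform and independent of $\F_2$, so does $\lambda(g_{2,k}-N^{-1}\sum_ig_{2,i})$ for each $k$. Taking differences gives $\lambda(g_{2,k}-g_{2,j})\in\bL^{2p}$ for $j\neq k$. On the event $\{U_2=j\}$, this vector equals $\lambda(g_{1,k}-\nabla f_j(X_1))$. Since that event has positive probability and is independent of $(X_0,X_1)$, we obtain \eqref{exact}.

\begin{thebibliography}{99}

\bibitem[Acciaio et~al.(2013)]{ABPST}
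B.~Acciaio, M.~Beiglb\"ock, F.~Penkner, W.~Schachermayer and J.~Temme. A trajectorial interpretation of Doob's martingale inequalities. \emph{Annals of Applied Probability}, 23(4):1494--1505, 2013.

\bibitem[Az\'ema and Yor(1979)]{AY}
J.~Az\'ema and M.~Yor. Une solution simple au probl\`eme de Skorokhod. In \emph{S\'eminaire de Probabilit\'es XIII}, Lecture Notes in Mathematics 721, pages 90--115. Springer, 1979.

\bibitem[Bercu et~al.(2024)]{BFG}
B.~Bercu, L.~Fredes and E.~Gbaguidi. On the SAGA algorithm with decreasing step. arXiv:2410.03760, 2024.

\bibitem[Chung(1954)]{Chung}
K.~L.~Chung. On a stochastic approximation method. \emph{Annals of Mathematical Statistics}, 25(3):463--483, 1954.

\bibitem[Defazio et~al.(2014)]{DBL}
A.~Defazio, F.~Bach and S.~Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. \emph{Advances in Neural Information Processing Systems}, 27, 2014.

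\bibitem[Durrett(2019)]{Durrett}
R.~Durrett. \emph{Probability: Theory and Examples}. Fifth edition, Cambridge University Press, 2019.

\bibitem[Fabian(1968)]{Fabian}
V.~Fabian. On asymptotic normality in stochastic approximation. \emph{Annals of Mathematical Statistics}, 39(4):1327--1332, 1968.

\bibitem[Fareed and Lodhi(2026)]{FL}
K.~Fareed and A.~Lodhi. Variance reduction note 6: The convergence of SAGA. arXiv:2611.33782, 2026.

\bibitem[Godichon-Baggioni(2016)]{GB}
A.~Godichon-Baggioni. $L^p$ and almost sure rates of convergence of averaged stochastic gradient algorithms: locally strongly convex objective. arXiv:1609.05479, 2016.

\bibitem[Hall and Heyde(1980)]{HH}
P.~Hall and C.~C.~Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem[Pelletier(1998)]{Pelletier}
M.~Pelletier. Weak convergence rates for stochastic approximation with application to multiple targets and simulated annealing. \emph{Annals of Applied Probability}, 8(1):10--44, 1998.

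\bibitem[Poon et~al.(2018)]{PLS}
C.~Poon, J.~Liang and C.-B.~Sch\"onlieb. Local convergence properties of SAGA/Prox-SVRG and acceleration. In \emph{International Conference on Machine Learning}, pages 4124--4132, 2018.

\bibitem[Robbins and Monro(1951)]{RM}
H.~Robbins and S.~Monro. A stochastic approximation method. \emph{Annals of Mathematical Statistics}, 22(3):400--407, 1951.

\bibitem[Robbins and Siegmund(1971)]{RS}
H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.

\bibitem[Sacks(1958)]{Sacks}
J.~Sacks. Asymptotic distribution of stochastic approximation procedures. \emph{Annals of Mathematical Statistics}, 29(2):373--405, 1958.

\bibitem[Tsitsiklis(1994)]{Tsi}
J.~N.~Tsitsiklis. Asynchronous stochastic approximation and Q-learning. \emph{Machine Learning}, 16:185--202, 1994.

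\bibitem[Zhang(2016)]{Zhang}
L.-X.~Zhang. Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs. \emph{Annals of Applied Probability}, 26(6):3630--3658, 2016.

\bibitem[Zhu et~al.(2026)]{ZHM}
F.~Zhu, R.~W.~Heath~Jr. and A.~Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.

\end{thebibliography}

\end{document}
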